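# One Spare Neuron per Layer: Global Convergence of Layer-Wise Natural Gradient Descent from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient methods reduce the training loss at a rate independent of the conditioning of the data, as long as the matrices they invert keep their rank. Existing guarantees assume this property or enforce it by restricting the initialization. In this paper, we show that it is generic for the layer-wise natural gradient descent (LNGD) method, once the constant in its adaptive learning rate is scaled with the output weights. Specifically, consider $n$ distinct inputs with arbitrary labels, a network of any depth, and any non-polynomial analytic activation. If the width is at least $n+1$, then from almost every initialization the LNGD flow converges to an interpolating network, and the residual decays at least like $e^{-t}$. The discrete iteration converges linearly for every sufficiently small step size. The width is sharp: at width $n$, the flow blows up from an open set of initializations. Gradient flow and the exact natural gradient flow can fail from an open set at every width. Moreover, in the maximal update parametrization, where features move by a constant amount, we bound the features of every layer away from rank loss, uniformly in time and width.

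## 1 Introduction

Second-order optimizers are attractive for training deep neural networks because curvature information can remove the ill-conditioning that slows down first-order methods. Natural gradient descent (NGD) [1] takes this information from the Fisher information matrix. Its practical versions, such as KFAC [2], keep one Kronecker-factored block per layer. Liu, Li, Gao and Wang [3] proposed LNGD, which builds the factors from the forward pass and gives each layer its own adaptive learning rate. Whether such a method converges globally on a deep network whose features change during training is much less understood.

Most analyses keep the weights close to a random initialization. The analysis in [3] follows Zhang, Martens and Grosse [4]. It treats a two-layer ReLU network of width $\Omega(n^4)$ with a frozen output layer, and the update it studies has neither the diagonal factor nor the adaptive rates. Karakida and Osawa [5] studied approximate NGD in the kernel regime, and Riedl, Spiliopoulos and Sirignano [6] studied Newton's method there. Galashov et al. [7] solved for the output layer in closed form and proved convergence in the same regime. For gradient descent, Nguyen and Mondelli [8] reached linear width under conditions on the initialization. Some condition is needed, since suboptimal local minima exist in arbitrarily wide networks [9].

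Outside the kernel regime, the obstacle is rank loss. Arbel, Menegaux and Wolinski [10] showed that the Gauss–Newton flow has a data-independent rate unless it blows up. They excluded blow-up for one hidden layer when the output weights start nearly optimal. Chen [11] obtained the rate for deep networks by assuming full rank along the trajectory. In the maximal update parametrization (μP) [12], Chen, Yang, Zhao and Gu [13] proved that infinite-width features stay linearly independent at each step of gradient descent. This gives neither a uniform bound nor convergence. The mean-field results of Petit, Poon and Peyré [14] are likewise conditional on convergence.

In this paper, we prove that rank loss almost never occurs for LNGD. The contributions are the following.

- At width $m\ge n+1$ and any depth, with all layers trained simultaneously, LNGD converges from Lebesgue-almost every initialization at a data-independent rate (Theorems 1 and 2). The labels and the scale of the initialization are unrestricted.
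- At width $n$, the flow blows up from an open set of initializations, so the threshold is exact (Theorem 3).
- Under μP, all feature matrices stay uniformly well conditioned and the loss decays exponentially, even with a positive damping independent of the width (Theorem 4).
- No width gives the guarantee of Theorem 1 for gradient flow or exact NGD (Proposition 1).

The proofs compare volumes in parameter space. This idea comes from work of Saari [15] and Aizenman [16] on the improbability of collisions. It was used in [17] to show that gradient flow avoids sets of codimension two. Tsipory et al. [18] transfer estimates from initialization to later times for Langevin dynamics, obtaining convergence up to a loss floor. In our problem there is no noise, the vector field is singular, and the output weights may escape to infinity. The new step is to balance the volume gained by this escape against the slowdown caused by the adaptive learning rate.

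Section 2 fixes the notation. Section 3 specifies the method and states the results, and Section 4 compares it with exact NGD. Section 5 concludes. The proofs are in the appendices.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\circ$ for the Hadamard product. We set $\sigma_{\min}(A)=\min_{\|u\|=1}\|Au\|$, $[n]=\{1,\dots,n\}$ and $\bar a=(a^\top,1)^\top$.

The data are $x_1,\dots,x_n\in\mathbb R^d$ and $y\in\mathbb R^n$. A network with $L\ge1$ hidden layers of width $m$ is given by $a_{0,i}=x_i$ and

$$s_{l,i}=W_l\bar a_{l-1,i},\qquad a_{l,i}=\varphi(s_{l,i})/\sqrt m\quad(l\in[L]),\qquad f_i=v^\top a_{L,i}.$$

The matrices $S_l,A_l,\bar A_l$ have columns $s_{l,i},a_{l,i},\bar a_{l,i}$, and $A=A_L\in\mathbb R^{m\times n}$. The hidden weights are $w=(W_1,\dots,W_L)$, and $\theta=(w,v)$. Put

$$r=f-y,\qquad h=\frac{\|r\|^2}{2n},\qquad R=\sqrt{1+\|v\|^2}.$$

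Let $J_l$ be the Jacobian of $f$ with respect to $W_l$. The gradient of layer $l$ is $G_l=J_l^\top r/n$, and its Fisher block is $F_l=J_l^\top J_l/n$. The following assumption holds throughout.

**Assumption 1.** *The inputs are distinct, and $\varphi:\mathbb R\to\mathbb R$ is analytic and not a polynomial.*

## 3 LNGD and Its Global Convergence

In this section, we first describe the preconditioners and the learning rates. Then we state the convergence results.

### 3.1 Layer-Wise Preconditioners

LNGD models the output of layer $l$ as a Gaussian with mean $a_{l,i}$ and identity covariance. The score with respect to $s_{l,i}$ then has covariance $Q_{l,i}=m^{-1}\operatorname{diag}(\varphi'(s_{l,i})^2)$. For a damping $\lambda>0$, let

$$\Phi_l=\frac1n\sum_i\operatorname{tr}(Q_{l,i})\,\bar a_{l-1,i}\bar a_{l-1,i}^\top+\lambda I,\qquad
\Psi_l=\frac{\frac1n\sum_i\|\bar a_{l-1,i}\|^2Q_{l,i}}{\frac1n\sum_i\|\bar a_{l-1,i}\|^2\operatorname{tr}Q_{l,i}+\lambda}+\frac\lambda mI.$$

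For $\lambda=0$, these are the factors (4) and (5) of [3]. The search direction is $D_l=\Psi_l^{-1}G_l\Phi_l^{-1}$. For the output layer, the same construction gives the exact block $AA^\top/n$, which we damp by $\lambda_0\ge0$.

### 3.2 Adaptive Learning Rate

For any $\mu>0$, the hidden layers use

$$\alpha_l=\frac{\langle D_l,G_l\rangle}{\langle D_l,F_lD_l\rangle+\mu R^4}.\tag{1}$$

This is rule (12) of [3] with $\mu$ replaced by $\mu R^4$. For a fixed residual, $\langle D_l,F_lD_l\rangle$ has degree four in $v$, so the two terms of the denominator now scale alike. The output layer uses the rate $1$, which minimizes its undamped quadratic model.

### 3.3 The Iteration and Its Flow

Let $\eta>0$ be arbitrary, so that the hidden layers may be much faster than the output layer. On $\Omega=\{\theta:\operatorname{rank}A=n\}$, define the smooth vector field $X=(X_1,\dots,X_L,X_{\rm out})$ by

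$$X_l=-\eta\alpha_lD_l,\qquad X_{\rm out}=-\Big(\tfrac1nAA^\top+\lambda_0I\Big)^{\dagger}\nabla_vh=-A(A^\top A+n\lambda_0I)^{-1}r.$$

The *LNGD iteration* is $\theta^{k+1}=\theta^k+\alpha X(\theta^k)$, and the *LNGD flow* is $\dot\theta=X(\theta)$. We use full batches and constant damping, without momentum or moving averages.

### 3.4 Convergence Analysis

**Theorem 1 (Convergence from almost every initialization).** *Let $m\ge n+1$ and $\lambda_0=0$. For Lebesgue-almost every $\theta(0)$, the LNGD flow exists for all $t\ge0$, converges to a point of $\Omega$ with zero loss, and satisfies*

$$\|r(t)\|\le e^{-t}\|r(0)\|.$$

**Theorem 2 (Discrete time).** *Let $m\ge n+1$. For Lebesgue-almost every $\theta^0$, there is $\alpha_*>0$ such that for all $0<\alpha\le\alpha_*$ and $0\le\lambda_0\le\alpha_*$, the LNGD iterates converge and*

$$\|r^k\|^2\le(1-\alpha)^k\|r^0\|^2,\qquad k=0,1,2,\dots$$

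*Proof.* See Appendix B. □

Theorem 2 is the inequality stated in [3, Theorem 2], now at width $n+1$ and arbitrary depth. Inside $\Omega$, the rate is supplied by the output layer. The difficulty is to show that the moving hidden layers do not drive the trajectory to the boundary of $\Omega$. Generic full rank is not enough for this. At $m=n$ the set $\Omega$ still has full measure, but the conclusion fails.

**Theorem 3 (Sharpness).** *Let $m=n$, $\lambda_0=0$ and $y\ne0$. Suppose that $L\ge2$ and $n\ge3$, or that $L=1$ and $n\ge d+2$. From a nonempty open set of initializations, $\|v(t)\|\to\infty$ in finite time while the loss stays bounded away from zero.*

*Proof.* See Appendix C. □

The width $n+1$ also appears in Nguyen's static result on connected sublevel sets [19]. Here it arises as follows. Hidden weights of feature rank $\rho<n$ have codimension at least $q=m-\rho$. Near them, the loss constrains all but $q$ directions of $v$. By (1), the hidden weights move at speed $O(1/R)$. The flux into an $\varepsilon$-tube around these weights is therefore controlled by

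$$\varepsilon^{q-1}\int_{z\in\mathbb R^q,\ \|z\|\le\delta/\varepsilon}\frac{dz}{\|z\|}.$$

This quantity tends to zero with $\delta$ exactly when $q\ge2$.

Our last theorem is uniform in the width. It needs one more assumption, which holds for tanh, sigmoid, softplus, SiLU and GELU [20].

**Assumption 2.** *The derivatives $\varphi'$ and $\varphi''$ are bounded, and $\varphi$ is definable in an o-minimal expansion of the real field.*

**Theorem 4 (Feature learning without collapse).** *Under Assumption 2, initialize independently with $\mathcal N(0,1)$ entries in each $W_l$ and with $v\sim\mathcal N(0,I/m)$, which is the μP scaling. There are $\kappa,c,m_0>0$, depending only on the data and on $\varphi,L,\lambda,\mu,\eta$, with the following property. For every $m\ge m_0$ and $0\le\lambda_0\le\kappa^2/(2n)$, with probability at least $1-e^{-cm}$, the flow satisfies*

$$\sigma_{\min}(A_l(t))\ge\kappa,\qquad\|r(t)\|\le e^{-t/2}\|r(0)\|\qquad\text{for all }t\ge0,\ l\in[L].$$

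*If $L\ge2$ and $y\ne0$, then also $\sup_t\|A_L(t)-A_L(0)\|\ge c$ with this probability.*

*Proof.* See Appendix D. □

Since $\|A_L(0)\|$ is of order one, the last statement shows that training is not lazy.

## 4 Comparison with Gradient Flow and Exact NGD

A layer-wise method is usually viewed as a cheap substitute for the exact flow $\dot\theta=-J^\dagger r$, where $J$ is the full Jacobian. The following example shows that it can be more reliable. It uses a local minimum with duplicated neurons, of the type found by Fukumizu and Amari [21].

**Proposition 1.** *Let $L=d=1$, $\varphi=\exp$, $(x_1,x_2,x_3)=(0,1,2)$ and $y=(0,3,0)$. For every $m\ge2$, there is a nonempty open set of initializations from which gradient flow has $h\ge1$ forever, and the exact natural gradient flow reaches a point with $\operatorname{rank}J<3$ and $h\ge1$ in finite time.*

*Proof.* See Appendix E. □

For $m\ge4$, Theorem 1 shows that LNGD reaches zero loss from almost every point of the same set.

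## 5 Conclusion

We have shown that LNGD with rule (1) trains deep analytic networks from almost every initialization once each layer has one more neuron than there are samples. For the flow, this width is optimal. In the feature learning regime, the features are well conditioned uniformly in time and width. The results concern the training loss and do not cover ReLU. The step size $\alpha_*$ depends on the initialization, and $\kappa$ and $m_0$ are not explicit, so we do not obtain a polynomial bound on the running time.

## A Properties of the Vector Field

Throughout the appendices, $C$ and $c$ denote positive constants that may change from line to line. Define

$$\hat J_l=\frac{\sqrt m}RJ_l,\quad\hat G_l=\frac1n\hat J_l^\top r,\quad\hat D_l=(m\Psi_l)^{-1}\hat G_l\Phi_l^{-1},\quad\beta_l=\frac{\langle\hat D_l,\hat G_l\rangle}{\|\hat J_l\hat D_l\|^2/n+\mu}.$$

These are continuous functions of $(w,v/R,r)$, including at $\|v/R\|=1$. Since $D_l=\sqrt mR\hat D_l$ and $\alpha_l=\beta_l/R^2$, we have

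$$X_l=-\frac{\eta\sqrt m}R\beta_l\hat D_l,\qquad J_lX_l=-\eta\beta_l\hat J_l\hat D_l.\tag{2}$$

**Lemma 1.** *On $\Omega$, each $X_l$ has rank at most $n$, and*

$$\langle\nabla h,X\rangle\le-\frac{2\sigma_{\min}(A)^2}{\sigma_{\min}(A)^2+n\lambda_0}\,h,\qquad\|X_l\|\le\frac{\eta\sqrt m}{\lambda\mu^{1/4}}\frac{(2h)^{3/4}}R.$$

*Proof.* The matrix $G_l$ is a sum of $n$ matrices of rank at most one, which gives the rank bound. Each hidden layer contributes $\langle G_l,X_l\rangle\le0$ to $\langle\nabla h,X\rangle$. The output layer contributes $-r^\top A^\top A(A^\top A+n\lambda_0I)^{-1}r/n$. This proves the first inequality.

Put $z=\|\hat J_l\hat D_l\|/\sqrt n$. Since $m\Psi_l\succeq\lambda I$ and $\Phi_l\succeq\lambda I$,

$$\lambda^2\|\hat D_l\|^2\le\langle\hat D_l,\hat G_l\rangle\le\sqrt{2h}\,z.$$

Thus $\beta_l\|\hat D_l\|\le\lambda^{-1}(2h)^{3/4}z^{3/2}/(z^2+\mu)$. Finally, $z^2+\mu\ge z^{3/2}\mu^{1/4}$. □

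Call $\theta$ *$M$-regular* if $\|r\|\le M$, all $\|W_l\|_2\le M\sqrt m$, all $\|\bar A_l\|\le M$, and $|\varphi'|,|\varphi''|\le M$ at every entry of every $S_l$. No bound on $v$ or on $\sigma_{\min}(A)$ is required.

**Lemma 2.** *At every $M$-regular point of $\Omega$,*

$$\operatorname{div}X\ge-n-Cm\|r\|^2,$$

*where $C$ depends only on $M,n,L,\lambda,\mu,\eta$.*

*Proof.* The output layer contributes $-\operatorname{tr}\big(A(A^\top A+n\lambda_0I)^{-1}A^\top\big)\ge-n$.

Now fix $l$ and all parameters other than $W_l$. Then $X_l$ depends on $W_l$ only through $S_l=W_l\bar A_{l-1}$. Let $\partial$ denote the derivative with respect to $S_l$, measured in Frobenius norm. By cyclicity of the trace, $\operatorname{div}_{W_l}X_l$ is the trace of $E\mapsto\partial X_l[E]\bar A_{l-1}$ on $\mathbb R^{m\times n}$. Hence

$$|\operatorname{div}_{W_l}X_l|\le\sqrt{mn}\,M\,\|\partial X_l\|.\tag{3}$$

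Let $b_{k,i}=\sqrt m\,\nabla_{s_{k,i}}f_i/R$, and let $W_k'$ be $W_k$ without its bias column. Back-propagation gives

$$b_{k,i}=\varphi'(s_{k,i})\circ z_{k,i},\qquad z_{L,i}=v/R,\qquad z_{k,i}=(W'_{k+1})^\top b_{k+1,i}/\sqrt m.$$

All these vectors have norm at most $C$, and $\|\partial s_{k,i}\|_2\le C$ for $k\ge l$. Moreover,

$$\partial b_{k,i}=\operatorname{diag}(\varphi''(s_{k,i})\circ z_{k,i})\,\partial s_{k,i}+\operatorname{diag}(\varphi'(s_{k,i}))\,\partial z_{k,i}.$$

The first diagonal matrix has Frobenius norm at most $C$. Downward induction on $k$ therefore gives $\|\partial b_{k,i}\|\le C$. The $i$th row of $\hat J_l$ is $b_{l,i}\bar a_{l-1,i}^\top$, so

$$\|\hat J_l\|+\|\partial\hat J_l\|\le C,\qquad\|\partial r\|\le CR/\sqrt m.$$

With $\Lambda=1+R/\sqrt m$, it follows that $\|\hat G_l\|\le C\|r\|$ and $\|\partial\hat G_l\|\le C\Lambda$.

The spectra of $\Phi_l$ and $m\Psi_l$ lie in $[\lambda,C]$, and $\|\partial\Phi_l\|\le C$. Each entry of the diagonal matrix $(m\Psi_l)^{-1}$ has gradient of norm at most $C$. Summing over rows gives $\|\partial[(m\Psi_l)^{-1}]Y\|\le C\|Y\|$ for any fixed $Y$. Therefore $\|\hat D_l\|\le C\|r\|$ and $\|\partial\hat D_l\|\le C\Lambda$.

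The denominator of $\beta_l$ is at least $\mu$, so $\beta_l\le C\|r\|^2$ and $\|\partial\beta_l\|\le C\Lambda\|r\|$. By (2),

$$\|\partial X_l\|\le C\sqrt m\,\|r\|^2\Lambda/R\le C\sqrt m\,\|r\|^2.$$

Substitution in (3) proves the lemma. □

## B Proofs of Theorems 1 and 2

We first bound the size of the rank-deficient set. The next lemma is standard.

**Lemma 3.** *If $z_1,\dots,z_n$ are distinct and $u\ne0$, then $\omega\mapsto\sum_iu_i\varphi(\omega^\top\bar z_i)$ is not identically zero.*

*Proof.* Choose a linear functional with distinct values $t_i$ at the $z_i$. If the function vanished, then $\sum_iu_i\varphi(\tau t_i+b)=0$ for all $\tau,b$. Differentiating $k$ times at $\tau=0$ gives $\varphi^{(k)}(b)\sum_iu_it_i^k=0$. No derivative of $\varphi$ vanishes identically, so the Vandermonde determinant forces $u=0$. □

We use two facts about sets definable in the o-minimal structure $\mathbb R_{\rm an}$. These include all subsets of a closed ball given by finitely many equations and inequalities between functions analytic on the whole space.

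- If every fiber of a coordinate projection has codimension at least $q$, then so does the set [22, Chapter 4].
- A bounded set of dimension $k$ is covered by $O(\varepsilon^{-k})$ balls of radius $\varepsilon$ [23, Chapter 5].

**Lemma 4.** *Let $0\le\rho<n\le m$, let $U$ be a closed ball of hidden weights, and let $\Sigma=\{w\in U:\operatorname{rank}A(w)\le\rho\}$. As $\varepsilon\to0$, the $\varepsilon$-neighborhood of $\Sigma$ has volume $O(\varepsilon^{m-\rho})$.*

*Proof.* It suffices to cover $\Sigma$ by finitely many definable sets of codimension at least $m-\rho$.

First suppose that a layer $l<L$ maps two inputs $i\ne j$ to the same vector, and take the first such layer. Fix the earlier layers. By Lemma 3 with $u=e_i-e_j$, each row of $W_l$ lies in the zero set of a nonzero analytic function. This gives codimension at least $m$.

Otherwise the inputs to layer $L$ are distinct. Some $\rho$ rows of $A$ span its row space. Fix the earlier layers and these $\rho$ rows of $W_L$, and choose $u\ne0$ orthogonal to the corresponding rows of $A$. By Lemma 3, each remaining row of $W_L$ lies in the zero set of a nonzero analytic function. This gives codimension at least $m-\rho$. □

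*Proof of Theorem 1.* By Lemma 4, $\Omega$ has full measure. Fix $N$ and consider $\theta_0\in\Omega$ with $\|\theta_0\|\le N$. Constants in this proof may depend on $N$ and $m$. Let $T=T(\theta_0)\in(0,\infty]$ be the maximal existence time in $\Omega$.

**Step 1: Reduction to the limiting features.** By Lemma 1, for $t<T$,

$$\|r(t)\|\le e^{-t}\|r(0)\|\le C_1e^{-t},\qquad\|\dot w(t)\|\le C_1e^{-3t/2}/R(t).\tag{4}$$

Thus $w(t)$ stays in a fixed compact set and has a limit $w^*$ as $t\uparrow T$. All these trajectories are $M$-regular for one $M$.

If $A(w^*)$ has rank $n$, then $\sigma_{\min}(A)$ is bounded below on $[0,T)$. Hence $\|\dot v\|=O(e^{-t})$ and $\theta(t)$ converges in $\Omega$. This forces $T=\infty$, and all the conclusions follow.

The hidden weights of feature rank $\rho<n$ are covered by the interiors of countably many closed balls, on each of which a fixed $\rho\times\rho$ minor of $A$ does not vanish. (For $\rho=0$ there is no condition.) Fix $\rho$ and such a ball $U$, and define $\Sigma$ as in Lemma 4. It suffices to prove that

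$$\mathcal B=\{\theta_0\in\Omega:\ \|\theta_0\|\le N,\ w^*\in\Sigma\cap\operatorname{int}U\}$$

has measure zero. Put $q=m-\rho\ge2$. For $\varepsilon,\delta>0$, define

$$\chi_\varepsilon(t,\theta)=\frac{e^{-3t/2}}{\varepsilon R}\,\mathbb I\Big\{w\in U,\ \operatorname{dist}(w,\Sigma)\le C_1\varepsilon,\ \|r\|\le C_1e^{-t},\ R\le\frac{\delta e^{-t}}\varepsilon\Big\}.$$

**Step 2: A lower bound along each trajectory.** Let $\theta_0\in\mathcal B$. For small $\varepsilon$, define $t_\varepsilon$ by

$$\int_{t_\varepsilon}^T\frac{e^{-3t/2}}{R(t)}\,dt=\varepsilon.$$

Then $t_\varepsilon\uparrow T$ as $\varepsilon\downarrow0$. By (4), the first three conditions in $\chi_\varepsilon$ hold on $[t_\varepsilon,T)$ once $\varepsilon$ is small. Where the fourth fails, $e^{-3t/2}/(\varepsilon R)\le e^{-t/2}/\delta$. Therefore

$$\int_0^T\chi_\varepsilon(t,\theta(t))\,dt\ge1-\frac1\delta\int_{t_\varepsilon}^Te^{-t/2}dt\longrightarrow1.\tag{5}$$

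**Step 3: An upper bound on average.** Fix $w\in U$. Let $z\in\mathbb R^q$ collect the coordinates of $v$ outside the rows of the chosen minor. Given $z$, the condition $\|A^\top v-y\|\le C_1e^{-t}$ confines the other $\rho$ coordinates to a set of volume at most $Ce^{-\rho t}$. Since $R\ge\|z\|$ and $q\ge2$, Lemma 4 gives

$$\int\chi_\varepsilon(t,\theta)\,d\theta\le C\varepsilon^{q-1}e^{-(\rho+3/2)t}\int_{\|z\|\le\delta e^{-t}/\varepsilon}\frac{dz}{\|z\|}\le C\delta^{q-1}e^{-(m+1/2)t}.$$

The map $\theta_0\mapsto\theta(t)$ is a diffeomorphism from $\{T>t\}$ onto its image. By Liouville's formula, Lemma 2 and (4), its Jacobian determinant is at least $ce^{-nt}$ when $\|\theta_0\|\le N$. Changing variables at each time yields

$$\int_{\mathcal B}\int_0^T\chi_\varepsilon(t,\theta(t))\,dt\,d\theta_0\le C\delta^{q-1}\int_0^\infty e^{(n-m-1/2)t}dt\le C\delta^{q-1}.$$

Here $C$ does not depend on $\varepsilon$ or $\delta$. By (5) and Fatou's lemma, $\operatorname{vol}(\mathcal B)\le C\delta^{q-1}$. Letting $\delta\to0$ finishes the proof. □

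*Proof of Theorem 2.* Take an initialization for which Theorem 1 holds, with undamped trajectory $\theta(t)\to\theta_\infty$. The closure of this trajectory is compact in $\Omega$. Choose $\delta>0$ so that its closed $3\delta$-neighborhood lies in $\Omega$.

For small $\lambda_0$, on this neighborhood we have $\langle\nabla h,X\rangle\le-3h/2$ and $\|X\|\le C_2\|r\|$ by Lemma 1. For small $\alpha$ and every $\theta$ in the $2\delta$-neighborhood, Taylor's formula gives

$$h(\theta+\alpha X)\le(1-3\alpha/2+C\alpha^2)h(\theta)\le(1-\alpha)h(\theta).\tag{6}$$

Choose $\tau$ so that $2C_2\|r^0\|e^{-\tau/2}\le\delta$ and $\|\theta(t)-\theta_\infty\|\le\delta/2$ for $t\ge\tau$. Put $k_0=\lceil\tau/\alpha\rceil$. The standard error bound for Euler's method gives

$$\|\theta^k-\theta(k\alpha)\|\le C_\tau(\alpha+\lambda_0)\le\delta/2\qquad(k\le k_0),$$

provided $\alpha_*$ is small. As long as (6) applies, the later steps have total length at most

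$$\sum_{k\ge k_0}C_2\alpha(1-\alpha)^{k/2}\|r^0\|\le2C_2\|r^0\|e^{-\tau/2}\le\delta.$$

By induction, the later iterates stay within $2\delta$ of $\theta_\infty$. Hence (6) holds at every step and the iterates converge. □

## C Proof of Theorem 3

**Step 1: A singular point.** We choose the first $L-1$ layers so that the columns of $\bar A_{L-1}$ are distinct and $2\le\operatorname{rank}\bar A_{L-1}\le n-1$. For $L=1$, this follows from $n\ge d+2$. For $L\ge2$, give all neurons in each of these layers the same generic weight vector. By Lemma 3 the inputs remain distinct, and the rank is $2$.

Give the last two neurons of layer $L$ a common weight vector $\omega$. Put $s=\bar A_{L-1}^\top\omega$ and $a=\varphi(s)$. For generic $\omega$, the vectors $a$ and $y$ are independent, all entries of $\varphi'(s)$ are nonzero, and $a^\top\varphi'(s)\ne0$. Indeed, each condition holds off the zero set of a nonzero analytic function. For the first use Lemma 3, and for the others vary only the bias.

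The space $\mathcal V=\operatorname{diag}(\varphi'(s))\operatorname{range}(\bar A_{L-1}^\top)$ has dimension between $2$ and $n-1$. It contains $\varphi'(s)$, so $a\notin\mathcal V^\perp$. We can therefore choose $z_1\in\mathcal V$ and $z_2\in\mathcal V^\perp$, each independent of $a$.

By Lemma 3, the possible feature vectors of a neuron span $\mathbb R^n$. For generic weights of the other $n-2$ neurons, their feature vectors together with $a$ and any one of $y,z_1,z_2$ thus form a basis. Call the resulting hidden weights $w^*$.

The matrix $A(w^*)$ has rank $n-1$, with left null vector $e=(e_{n-1}-e_n)/\sqrt2$. Put $\xi=\pm\det A$. The adjugate formula shows that $\xi A^{-1}\to ue^\top$ as $w\to w^*$ through invertible $A$, where $u$ spans $\ker A(w^*)$. By construction, $u$ is orthogonal to none of $y,z_1,z_2$. Choose the sign of $\xi$ so that $\zeta=u^\top y>0$.

**Step 2: The field near this point.** At $(w,v/R)=(w^*,e)$, the two equal neurons cancel in back-propagation. Hence $\hat J_l=0$ for $l<L$, while $\hat J_L$ has range $\mathcal V$. So $\hat J_L\hat D_L=Kr$ for a positive semidefinite matrix $K$ with range $\mathcal V$.

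Since $u$ lies in neither $\mathcal V$ nor $\mathcal V^\perp$, it is not an eigenvector of $K$. There is thus $r_1\perp u$ with $u^\top Kr_1>0$. Put $r^*=-y+Nr_1$.

At $w^*$ we have $d\xi=e^\top(dA)u$. By (2) and $\dot v=-A^{-\top}r$, as $(w,v/R,r)\to(w^*,e,r^*)$,

$$\xi\dot v\to\zeta e,\qquad R\dot\xi\to-\eta\,\frac{(r^*)^\top Kr^*}{\|Kr^*\|^2+n\mu}\,u^\top Kr^*.$$

The second limit tends to $-\infty$ as $N\to\infty$. Fix $N$ so that it is at most $-4\zeta$.

Consider the convex cone $\mathcal C=\{z:e^\top z>(1-\delta_1)\|z\|\}$ and the open set

$$\mathcal U_\delta=\{\theta:\ \xi>0,\ \|w-w^*\|<\delta,\ \|r-r^*\|<\delta,\ v\in\mathcal C,\ e^\top v>1/\delta_1\}.$$

Choose $\delta_1$ small, and then $\delta<\|r^*\|/2$ small. On $\mathcal U_\delta$ we then have

$$R\dot\xi\le-3\zeta,\qquad\xi\dot v\in\mathcal C,\qquad\zeta/2\le\xi e^\top\dot v\le\|\xi\dot v\|\le2\zeta.$$

In particular, $\frac d{dt}(\xi R)\le-\zeta$. Also $\|\dot w\|,\|\dot r\|\le C_3$ there, by (2).

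**Step 3: Blow-up.** Let $t_0=\delta/(2C_3)$, and start in $\mathcal U_{\delta/2}$ with $\xi R<\zeta t_0$. The conditions on $v$ persist because $\dot v\in\mathcal C$. The sign of $\xi$ cannot change in $\Omega$. The solution therefore remains in $\mathcal U_\delta$ for $t<\min(T,t_0)$.

Since $\xi R$ is positive and decreases at rate at least $\zeta$, we get $T<t_0$. Step 1 of the proof of Theorem 1 shows that $\xi\to0$, and so $\xi(t)\le C(T-t)$. Now $e^\top\dot v\ge\zeta/(2\xi)$ gives $\|v\|\to\infty$. Throughout, $\|r\|\ge\|r^*\|/2$.

These initial conditions form an open set. To see that it is nonempty, note that $y+r^*\in u^\perp=\operatorname{range}A(w^*)^\top$. Solve $A(w^*)^\top v=y+r^*$ and add a large multiple of $e$ to $v$. Then perturb $w^*$ slightly so that $\xi>0$. This is possible because $d\xi\ne0$ at $w^*$ by Step 2. □

## D Proof of Theorem 4

In this appendix, no constant depends on $m$ or $\lambda_0$. We use uniform finiteness in o-minimal structures: the members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals [22, Chapter 3].

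**Lemma 5.** *Let $B\in\mathbb R^{n\times k}$ be such that $\psi_u(z)=u^\top\varphi(Bz)$ is not identically zero for any $u\ne0$. Fix $M>0$. For $Z\in\mathbb R^{m\times k}$, put $A(Z)=\varphi(ZB^\top)/\sqrt m$. Let $\mathcal T(\sigma,\varepsilon)$ be the set of $Z$ within distance $\varepsilon\sqrt m$ of some $Z'$ with*

$$\|A(Z')\|\le M,\qquad\sigma_{\min}(A(Z'))\le\sigma.$$

*There is a constant $C$ with the following property. For every $\varepsilon\in(0,1)$, every $\sigma>0$ small enough in terms of $\varepsilon$, and every $m$ large enough in terms of $\sigma$, the standard Gaussian measure of $\mathcal T(\sigma,\varepsilon)$ is at most $(C\varepsilon)^m$.*

*Proof.* Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. For unit $u$, let $Y=Y_{u,\sigma}=\{z:\psi_u(z)^2\le\sigma\}$. The sets $Y+[-s,s]^j\times\{0\}^{k-j}$ form definable families. They therefore meet each line parallel to an axis in at most $N_0$ components, uniformly in $u,\sigma,s$. Thickening one more coordinate adds Gaussian measure at most $N_0s$, so

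$$\gamma_k\{\operatorname{dist}(z,Y)\le s\}\le\gamma_k(Y)+kN_0s.$$

Moreover, $\sup_u\gamma_k(Y_{u,\sigma})\to0$ as $\sigma\to0$. Indeed, if $u_j\to u$ and $\sigma_j\to0$, then $\limsup_jY_{u_j,\sigma_j}$ lies in the null set $\{\psi_u=0\}$.

Take $\sigma\le\varepsilon/4$ so small that this supremum is at most $\varepsilon$. For $\Delta_u(z)=\min\{1,\operatorname{dist}(z,Y)\}$, we obtain

$$\int e^{-\Delta_u/\varepsilon}d\gamma_k\le e^{-1/\varepsilon}+\int_0^\infty e^{-s}(\varepsilon+kN_0\varepsilon s)\,ds\le(2+kN_0)\varepsilon.$$

Fix a finite $(\sigma/M)$-net of the unit sphere in $\mathbb R^n$. If $Z\in\mathcal T(\sigma,\varepsilon)$, then $\|A(Z')u\|\le2\sigma$ for some $u$ in the net. At most $4\sigma m$ rows of $Z'$ then lie outside $Y_{u,\sigma}$. The rows $z_j$ of $Z$ thus satisfy

$$\sum_j\Delta_u(z_j)\le4\sigma m+\sqrt m\,\|Z-Z'\|\le2\varepsilon m.$$

For fixed $u$, Markov's inequality bounds the probability of this event by $e^{2m}((2+kN_0)\varepsilon)^m$. For large $m$, the net has at most $2^m$ points, and a union bound finishes the proof. □

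*Proof of Theorem 4.* Let $T$ be the maximal time for which the solution exists with $\sigma_{\min}(A)^2>n\lambda_0$. Set $T=0$ if this fails initially, and put $\mathcal I=\{0\}\cup[0,T)$.

**Step 1: Comparison with the initial law.** The event $\mathcal E_0$ that $\|v(0)\|\le2$ and all $\|W_l(0)\|_2\le3\sqrt m$ has probability at least $1-e^{-cm}$. On it, $\|r(0)\|\le C$, since $\varphi$ grows at most linearly. For $t<T$, Lemma 1 gives

$$\|r(t)\|\le e^{-t/2}\|r(0)\|,\qquad\|\dot W_l\|\le C\sqrt m\,e^{-t/2}/R.$$

Hence the trajectory is $M$-regular for a constant $M\ge1$. Differentiating the forward pass gives

$$\|\dot W_l\|,\ \|\dot S_l\|,\ \sqrt m\,\|\dot A_l\|\ \le\ C_4\sqrt m\,e^{-t/2}/R.\tag{7}$$

Let $\gamma$ be the standard Gaussian law of $w(0)$. Because $\dot W_l$ has rank at most $n$,

$$|\langle W_l,\dot W_l\rangle|\le\sqrt n\,\|W_l\|_2\|\dot W_l\|\le Cme^{-t/2}.$$

So the density of $\gamma$ changes by a factor of at most $e^{Cm}$ along the trajectory. By Lemma 2, the Jacobian determinant of the flow is at least $e^{-Cm}$ for $t\le m$.

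The density of $v(0)$ is at most $(m/2\pi)^{m/2}$. A ball of radius $b$ in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}b^m$. A change of variables now gives, for $t\le m$, $b>0$ and every Borel set $\mathcal W$,

$$\mathbb P\big(\mathcal E_0,\ T>t,\ w(t)\in\mathcal W,\ R(t)\le b\big)\le(Cb)^m\gamma(\mathcal W).\tag{8}$$

**Step 2: Near collapse, the output weights are large.** We construct constants $\kappa_l>0$ and events $\mathcal E_l\subset\mathcal E_{l-1}$ of probability at least $1-e^{-cm}$, on which $\sigma_{\min}(A_l)\ge\kappa_l$ throughout $\mathcal I$. Suppose $\mathcal E_{l-1}$ has been constructed.

For $l=1$, take $Z=W_1$ and $B=\bar A_0^\top$. For $l\ge2$, take $Z=S_l/M$ and $B=MI_n$. In both cases $A(Z)=A_l$, and Lemma 5 applies, by Lemma 3 or because $\varphi$ is nonconstant.

For $l\ge2$, condition under $\gamma$ on earlier layers with $\sigma_{\min}(A_{l-1})\ge\kappa_{l-1}$ and $\|\bar A_{l-1}\|\le M$. The rows of $Z$ are then independent Gaussians with covariance between $(\kappa_{l-1}/M)^2I$ and $I$. The density of $Z$ is thus at most $(M/\kappa_{l-1})^{nm}$ times the standard one.

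Combining this with Lemma 5 and (8), we find constants $\delta,\varepsilon_0\in(0,1)$ such that

$$\mathbb P\big(\mathcal E_{l-1},\ T>t,\ Z(t)\in\mathcal T(\sigma,\varepsilon),\ R(t)\le\delta/\varepsilon\big)\le2^{-m}\quad(t\le m),\tag{9}$$

$$\mathbb P\big(\mathcal E_{l-1},\ Z(0)\in\mathcal T(\sigma,\varepsilon_0)\big)\le2^{-m}.\tag{10}$$

These hold for each $\varepsilon\in(0,1)$ once $\sigma$ is small and $m$ is large. The constant $\delta$ does not depend on $\varepsilon$ or $\sigma$.

**Step 3: Collapse would take too long.** Fix an integer $N>8C_4/\delta$, and put $\varepsilon_j=2^{-j}\varepsilon_0$ for $0\le j\le N$. Choose one $\sigma$ that is small enough for all $\varepsilon_j$. Choose $\tau>0$ with $2C_4e^{-\tau/2}\le\sigma/2$.

Call a time $t<\min(\tau,T)$ *bad* if, for some $j$, both $Z(t)\in\mathcal T(\sigma,\varepsilon_j)$ and $R(t)\le\delta/\varepsilon_j$. By (9) and Fubini's theorem, the expected measure of the bad times on $\mathcal E_{l-1}$ is at most $(N+1)\tau2^{-m}$.

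Let $\mathcal E_l\subset\mathcal E_{l-1}$ be the event that the bad times have measure at most $\varepsilon_N/(4C_4)$ and that $Z(0)\notin\mathcal T(\sigma,\varepsilon_0)$. By Markov's inequality and (10), it has probability at least $1-e^{-cm}$.

We claim that $\kappa_l=\sigma/2$ works on $\mathcal E_l$. Otherwise, (7) and the choice of $\tau$ give $t_*\in\mathcal I$ with $t_*\le\tau$ and $\sigma_{\min}(A_l(t_*))\le\sigma$. For $t\le t_*$, put

$$H(t)=C_4\int_t^{t_*}\frac{e^{-s/2}}{R(s)}\,ds.$$

By (7), $H(t)\le\varepsilon$ implies $Z(t)\in\mathcal T(\sigma,\varepsilon)$. In particular, $H(0)>\varepsilon_0$.

For $0\le j<N$, let $I_j=\{t:\varepsilon_{j+1}<H(t)\le\varepsilon_j\}$. At times in $I_j$ that are not bad, $R>\delta/\varepsilon_j$. Therefore

$$\frac{\varepsilon_j}2=C_4\int_{I_j}\frac{e^{-s/2}}{R(s)}\,ds\le\frac{C_4\varepsilon_j}\delta\int_{I_j}e^{-s/2}ds+\frac{\varepsilon_j}4.$$

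Each of the $N$ disjoint intervals thus contributes at least $\delta/(4C_4)$ to $\int_0^\infty e^{-s/2}ds=2$. This contradicts the choice of $N$ and completes the induction.

Put $\kappa=\min_l\kappa_l$. On $\mathcal E_L$, we have $\sigma_{\min}(A)^2\ge\kappa^2>n\lambda_0$ throughout $\mathcal I$, and $\|\dot v\|\le\|r\|/\kappa$. Hence $T=\infty$, which proves the two main bounds.

**Step 4: The features move.** Let $L\ge2$ and $y_i\ne0$. Given the hidden weights, $f_i(0)$ is centered Gaussian with variance $\|a_{L,i}\|^2/m$. Given the earlier layers, the entries of $s_{L,i}(0)$ are independent centered Gaussians with variance $\|\bar a_{L-1,i}\|^2$, which lies in $[1,M^2]$ on $\mathcal E_0$. By Gaussian and Chernoff bounds, outside a further event of probability $e^{-cm}$, at time zero

$$|r_i|\ge|y_i|/2,\qquad m^{-1/2}\sum_j|\varphi'((s_{L,i})_j)\,v_j|\ge c.$$

On $\mathcal E_L$, the quantities $R,\|\dot v\|,\|\dot r\|,\|\dot A\|$ and $\|\dot S_L\|/\sqrt m$ are bounded by $C$. By Cauchy–Schwarz, both displayed quantities are $C$-Lipschitz in time, and the second is at most $R\|b_{L,i}\|$. Thus, on a time interval of constant length,

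$$\|\hat G_L\|\ge n^{-1}\sigma_{\min}(\bar A_{L-1})\,|r_i|\,\|b_{L,i}\|\ge c.$$

The spectra of $\Phi_L$ and $m\Psi_L$ lie in $[\lambda,C]$. On this interval, (2) therefore gives

$$v^\top\dot Ar=-n\eta\sum_l\beta_l\langle\hat D_l,\hat G_l\rangle\le-c.$$

It follows that $v(0)^\top\dot A(t)r(0)\le-c+Ct$. Integrating up to a small constant time gives $\|A(t)-A(0)\|\ge c$. □

## E Proof of Proposition 1

Write the $j$th row of $W_1$ as $(\omega_j,b_j)$, and put $z_j=e^{\omega_j}$ and $p_j=v_je^{b_j}/\sqrt m$. Then $f=\sum_jp_j(1,z_j,z_j^2)$.

Let $\theta^*$ have $W_1=0$ and $v_j=1/\sqrt m$. There $f=(1,1,1)$ and $r=(1,-2,1)$. Whenever all $p_j>0$,

$$(1,-2,1)\,r=6+\sum_jp_j(1-z_j)^2\ge6,$$

so $h\ge1=h(\theta^*)$. A local minimum of an analytic function is Lyapunov stable for its gradient flow [24]. This proves the first claim.

For the second, consider

$$P=f_1f_3-f_2^2=\sum_{j<k}p_jp_k(z_j-z_k)^2.$$

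The columns of $J$ belonging to $b_j,\omega_j,\omega_k$ have determinant $2p_j^2p_kz_jz_k(z_k-z_j)$. Near $\theta^*$, the third singular value of $J$ is therefore at least $c\max_{j,k}|z_j-z_k|\ge c\sqrt P$.

While $P>0$, the exact flow satisfies $\dot f=-r$. In a small ball around $\theta^*$, this gives $\dot P\le-5$ and

$$\|\dot\theta\|\le C/\sqrt P\le-C\,\tfrac d{dt}\sqrt P.$$

A trajectory in this ball thus has length at most $C\sqrt{P(0)}$. If it starts close enough to $\theta^*$ with $P(0)>0$, it stays in the ball and reaches $P=0$ by time $P(0)/5$. At that point all $z_j$ coincide, so $\operatorname{rank}J=2$ and $h\ge1$. □
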